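# Maximal Capacity of Higher-Order Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the theorem of Venkatesh and Baldi that $2\binom{n-1}{d}$ is a maximal upper capacity for zero-diagonal networks of $n$ neurons of degree $d$. The proof estimates the probability of a single event in two ways, and needs no enumeration of dichotomies, no induction, and no binomial tail bound. The matching lower bound, which those authors obtained for $d=1$ from singularity estimates for random matrices, is proved by two brief inductions. These apply whenever $d^2\log n=o(n)$. In particular, the maximal capacity is $2\binom{n-1}{d}\sim 2n^d/d!$ for every fixed degree.

## 1. INTRODUCTION

In the model of McCulloch and Pitts (1943), a neuron reports the sign of a weighted sum of its inputs. A higher-order neuron uses a polynomial in place of the sum. If $n$ neurons of degree $d$ are wired so that each reads the outputs of all the others, the state of the network is a vector $\mathbf u\in\{-1,1\}^n$, and the $i$th neuron computes

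$$u_i'=\operatorname{sgn}\Big(\sum_{|I|=d,\ i\notin I} w_{(i,I)}\prod_{j\in I}u_j\Big). \tag{1}$$

Each neuron thus has $N=\binom{n-1}{d}$ weights. How many randomly chosen states can be turned into fixed points by a suitable choice of these weights?

Venkatesh and Baldi (1991, Theorem 4.4) proved that the answer is asymptotically at most $2N$, by combining Schläfli's (1950) count of separable dichotomies with Chernoff's bound. They also showed (Theorem 4.7) that $2N$ is attained when $d=1$. That part rests on a theorem of Füredi (1986) and on the exponential bound of Kahn, Komlós, and Szemerédi (1995) for the probability that a random sign matrix is singular. For $d\ge2$ their lower bounds were conditional.

We prove both theorems from first principles, and extend the second to higher degrees.

- *For every margin and every degree $1\le d\le n-2$, the maximal capacity is at most $2N$.*
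- *For every margin, the maximal capacity equals $2N$ if $d^2\log n=o(n)$, and in particular if $d$ is fixed.*

Section 2 contains the definitions. The upper bound is proved in Section 3 and the lower bound in Section 4. Earlier work is credited where its ideas enter, but no cited result is used in a proof. Section 5 compares the argument with the known ones.

*Notation.* We write $\mathbb B=\{-1,1\}$, $[n]=\{1,\dots,n\}$, and $u_I=\prod_{j\in I}u_j$. The real vector space spanned by the monomials $u_I$ with $I\subseteq[r]$ and $|I|=d$ is denoted by $\mathcal F_{r,d}$. Its members are called *forms*, and its dimension is $\binom rd$. We take $\binom ab=0$ unless $0\le b\le a$. Throughout, $N=\binom{n-1}{d}$, and $d$ may depend on $n$.

## 2. HIGHER-ORDER NEURAL NETWORKS

### 2.1. *Polynomial Threshold Units*

DEFINITION 2.1. A *zero-diagonal network of degree $d$* is a family of real weights $w_{(i,I)}$, one for each $i\in[n]$ and each $d$-subset $I$ of $[n]\setminus\{i\}$. Given a margin $\mathcal B\ge0$, a state $\mathbf u\in\mathbb B^n$ is *$\mathcal B$-stable* if

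$$u_i\sum_I w_{(i,I)}u_I>\mathcal B,\qquad i=1,\dots,n. \tag{2}$$

As in Venkatesh and Baldi (1991), no symmetry is imposed, so the weights of different neurons may be chosen separately. Finitely many $0$-stable states all become $\mathcal B$-stable when the weights are multiplied by a large constant. We may therefore take $\mathcal B=0$.

### 2.2. *Capacity*

The *memories* $\mathbf u^1,\dots,\mathbf u^m$ are independent uniform points of $\mathbb B^n$. Let $\mathcal P$ be the probability that some zero-diagonal network of degree $d$ makes all of them stable.

DEFINITION 2.2. A sequence $C_n$ is a *maximal upper capacity* if, for each fixed $0<\lambda<1$, we have $\mathcal P\to0$ as $n\to\infty$ whenever $m\ge(1+\lambda)C_n$. It is a *maximal lower capacity* if, for each such $\lambda$, we have $\mathcal P\to1$ whenever $m\le(1-\lambda)C_n$. A sequence with both properties is a *maximal capacity*.

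## 3. MAXIMAL UPPER CAPACITY

The plan is to train one neuron on the first $2N$ memories and test it on the rest. It passes each test with probability at most $\frac12$. On the other hand, if all the memories can be stored, then the best weight vector is determined by at most $N$ of them, and these may all happen to lie in the training set.

Reasoning of this kind goes back to the leave-one-out bound of Vapnik and Chervonenkis (1974), and is known in computational geometry as backwards analysis (Seidel, 1993). The closest precedent is due to Hayakawa, Lyons, and Oberhauser (2023, Proposition 10 and Lemma 12), whose results imply inequality (3) below. They too use the point of a convex hull nearest the origin. They derive a recursion for distributions with a density, and reach discrete distributions by smoothing. The following proof needs neither step.

LEMMA 3.1. *Let $m\ge2N$, and let $\mathbf x^1,\dots,\mathbf x^m$ be independent copies of a random vector $\mathbf x\in\mathbb R^N$ which has the same distribution as $-\mathbf x$. The probability $p$ that some $\mathbf w$ satisfies $\langle\mathbf w,\mathbf x^\alpha\rangle>0$ for all $\alpha\in[m]$ obeys*

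$$p\le\prod_{j=2N+1}^{m}\frac{j}{2(j-N)}. \tag{3}$$

*Proof.* Let $\mathbf z$ be the shortest vector in the convex hull of all $m$ points, and $\mathbf y$ the shortest vector in the convex hull of the first $2N$. If $\mathbf w$ exists then $\langle \mathbf w,\mathbf z\rangle>0$, so $p\le\mathbf P\{\mathbf z\ne\mathbf 0\}$. Since moving from $\mathbf z$ toward $\mathbf x^\alpha$ cannot decrease the length,

$$\langle\mathbf z,\mathbf x^\alpha\rangle\ge\|\mathbf z\|^2,\qquad\alpha\in[m]. \tag{4}$$

We estimate the probability of the event $\mathcal E=\{\mathbf y=\mathbf z\ne\mathbf 0\}$ in two ways.

On $\mathcal E$, Eq. (4) gives $\langle\mathbf y,\mathbf x^\alpha\rangle>0$ for every $\alpha>2N$. Given the first $2N$ points, these inequalities are independent events, each of probability at most $\frac12$ by symmetry. Hence

$$\mathbf P\{\mathcal E\}\le2^{-(m-2N)}.$$

Now suppose $\mathbf z\neq\mathbf 0$. Write $\mathbf z$ as a convex combination of as few of the points as possible, and mark the points used. By Eq. (4) they all lie in the hyperplane $\langle\mathbf z,\cdot\rangle=\|\mathbf z\|^2$. They are affinely independent, since otherwise subtracting a suitable multiple of an affine dependence would remove one of them (Carathéodory's argument). So at most $N$ points are marked.

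Shuffle the $m$ points uniformly, which changes neither their joint distribution nor $\mathbf z$. If no marked point lands in positions $m,m-1,\dots,2N+1$, then $\mathbf z$ belongs to the smaller hull, and $\mathbf y=\mathbf z$. Filling these positions in turn gives

$$\mathbf P\{\mathcal E\}\ge p\prod_{j=2N+1}^{m}\frac{j-N}{j}.$$

The two estimates together yield Eq. (3). ■

THEOREM 3.2. *For any margin and any degrees $1\le d\le n-2$, the sequence $2\binom{n-1}{d}$ is a maximal upper capacity for zero-diagonal networks. More precisely, if $\lambda>0$ and $m\ge2(1+\lambda)N$, then*

$$\mathcal P\le\Big(\frac{2+\lambda}{2+2\lambda}\Big)^{\lambda N}.$$

*Proof.* Let $\mathbf x^\alpha\in\mathbb R^N$ have components $u_1^\alpha u_I^\alpha$, where $|I|=d$ and $1\notin I$. Reversing $u_1^\alpha$ negates $\mathbf x^\alpha$, so Lemma 3.1 applies, and Eq. (2) with $i=1$ shows that $\mathcal P\le p$. Every factor in Eq. (3) is less than one. At least $\lambda N$ of them have $j>(2+\lambda)N$, and each of these is at most $(2+\lambda)/(2+2\lambda)$. The bound tends to zero because $N\ge n-1$. ■

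*Remarks.* Nothing is lost against the exponential bound of Venkatesh and Baldi. The factors in Eq. (3) decrease with $j$, so

$$\log_2\mathcal P\le\int_{2N}^m\log_2\frac{x}{2(x-N)}\,dx=-[1-H(N/m)]\,m,$$

where $H$ is the binary entropy function. Their bound is the same expression with $m-1$ in place of $m$.

The restriction $d\le n-2$ is necessary. If $d=n-1$, then $N=1$ and the memories can be stored exactly when they all have the same parity. This has probability $2^{1-m}$ for every $n$.

## 4. MAXIMAL CAPACITY

### 4.1. *Common Zeros*

The obstacle to a lower bound is that the vectors of products $(u_I^\alpha)$ need not be in general position. To find the capacity, however, we can afford to waste a small fraction of the $N$ dimensions. It is then enough to know that a *large* space of forms seldom vanishes at a random vertex.

For a subspace $W\subseteq\mathcal F_{r,d}$, let $\zeta(W)$ be the probability that every form in $W$ vanishes at a uniform point of $\mathbb B^r$. For $d=1$, an exponential bound on $\zeta(W)$ is a familiar observation of Odlyzko (1988). For polynomials over $\mathbb F_2$, Abbe, Shpilka, and Wigderson (2015) obtain such a bound from the generalized Hamming weights of Reed–Muller codes (Wei, 1991). We need only a crude version, which the usual splitting on one variable gives directly.

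LEMMA 4.1. *Let $r\ge1$ and $d,t\ge0$ be integers. If $W\subseteq\mathcal F_{r,d}$ is a subspace with $\dim W>t\binom{r-1}{d-1}$, then $\zeta(W)\le2^d(2/3)^t$.*

*Proof.* We use induction on $r$. If $t=0$ the bound is trivial, and if $d=0$ then $W$ contains a nonzero constant. For $r=1$ the hypothesis allows no other case. So let $r\ge2$ and $d,t\ge1$.

Write each $f\in W$ as $g+u_rh$, with $g$ and $h$ free of $u_r$. Let $W_0\subseteq\mathcal F_{r-1,d}$ be the kernel, and $W_1\subseteq\mathcal F_{r-1,d-1}$ the image, of the map $f\mapsto h$ on $W$. Given $u_1,\dots,u_{r-1}$, the space $W$ can vanish for some value of $u_r$ only if $W_0$ vanishes, and for both values only if $W_1$ also vanishes. Therefore

$$\zeta(W)\le\zeta(W_0)\qquad\text{and}\qquad\zeta(W)\le\tfrac12\zeta(W_0)+\tfrac12\zeta(W_1).$$

Put $a=\binom{r-2}{d-1}$ and $b=\binom{r-2}{d-2}$. Then $\dim W_0+\dim W_1>t(a+b)$ and $\dim W_1\le a+b$. If $\dim W_0>ta$, the first inequality and the inductive hypothesis finish the proof. Otherwise $\dim W_1>tb$, while in any case $\dim W_0>(t-1)a$. The second inequality then gives

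$$\zeta(W)\le\tfrac12\,2^d(2/3)^{t-1}+\tfrac12\,2^{d-1}(2/3)^t=2^d(2/3)^t.\qquad■$$

### 4.2. *Storing the Memories*

Let $\mathbf v^1,\dots,\mathbf v^m\in\mathbb B^r$ and $\epsilon_1,\dots,\epsilon_m\in\mathbb B$ be independent and uniform. For a subspace $W\subseteq\mathcal F_{r,d}$, let $q_m(W)$ be the probability that no $f\in W$ satisfies $\epsilon_\alpha f(\mathbf v^\alpha)>0$ for all $\alpha\in[m]$.

The next lemma expresses the fact that each constraint costs half a dimension on average. Its inductive step is a one-sided form of the classical recursion of Schläfli (1950), Wendel (1962), and Cover (1965). Lower bounds on the number of dichotomies without general position were used by Zuev (1989) and by Baldi and Vershynin (2019) to count threshold functions, and by Anthony (2026) to relate threshold degree to erasure recovery. Here the induction is run on the failure probability itself, so that nothing has to be counted.

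LEMMA 4.2. *Let $k,\delta\ge0$ be such that $\zeta(W)\le\delta$ for every subspace $W\subseteq\mathcal F_{r,d}$ of dimension greater than $k$. Then, for every subspace $W\subseteq\mathcal F_{r,d}$ and every $s>0$,*

$$q_m(W)\le m\delta+(1+s)^m(1+2s)^{k-\dim W}. \tag{5}$$

*Proof.* We use induction on $m$. The claim is trivial if $m=0$ or $\dim W\le k$. Otherwise, outside an event of probability at most $\delta$, the point $\mathbf v^m$ is such that $W'=\{f\in W:f(\mathbf v^m)=0\}$ is a hyperplane of $W$. Fix such a point.

The forms satisfying the first $m-1$ constraints make up an open subset $K$ of $W$. If $K$ is nonempty, it contains a form off $W'$, so at least one value of $\epsilon_m$ can be accommodated. If $K$ meets $W'$, it contains forms on both sides of $W'$, so both values can. The number of values of $\epsilon_m$ that cause failure is thus at most $\mathbf 1\{K=\varnothing\}+\mathbf 1\{K\cap W'=\varnothing\}$.

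The first $m-1$ constraints are independent of $\mathbf v^m$. Hence the conditional probability of failure is at most

$$\tfrac12q_{m-1}(W)+\tfrac12q_{m-1}(W')\le(m-1)\delta+(1+s)^{m-1}(1+2s)^{k-\dim W}\cdot\frac{1+(1+2s)}2.$$

Adding $\delta$ for the excluded event gives Eq. (5). ■

THEOREM 4.3. *If $d\ge1$ and $d^2\log n=o(n)$, then for any margin $2\binom{n-1}{d}$ is a maximal capacity for zero-diagonal networks of degree $d$. In particular, $2n$ is a maximal capacity for $d=1$, and $2n^d/d!$ is one for every fixed $d$.*

*Proof.* By Theorem 3.2 only the lower bound remains. Fix $0<\lambda<1$ and let $m\le2(1-\lambda)N$. Put

$$r=n-1,\qquad k=\frac{\lambda N}2,\qquad t=\Big\lfloor\frac{\lambda(n-1)}{2d}\Big\rfloor,\qquad s=\frac\lambda4.$$

Since $t\binom{n-2}{d-1}=tdN/(n-1)\le k$, Lemma 4.1 allows us to take $\delta=2^d(2/3)^t$ in Lemma 4.2. Take $W=\mathcal F_{n-1,d}$. As $\ln(1+s)\le s$ and $\ln(1+2s)\ge2s-2s^2$, the logarithm of the last term in Eq. (5) is at most

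$$N\big[2(1-\lambda)s-(1-\lambda/2)(2s-2s^2)\big]\le N(2s^2-\lambda s)=-\lambda^2N/8.$$

For the $i$th neuron, let $\epsilon_\alpha=u_i^\alpha$, and let $\mathbf v^\alpha$ consist of the other components of $\mathbf u^\alpha$. This neuron has no suitable weights with probability $q_m(W)$. Summing over the $n$ neurons and using $m\le2n^d$, we obtain

$$1-\mathcal P\le(2n)^{d+1}(2/3)^t+ne^{-\lambda^2N/8}. \tag{6}$$

The first term tends to zero because $d\log n=o(n/d)$, and the second because $N\ge n-1$. Since $\lambda$ is arbitrary, $2N$ may be replaced by any asymptotically equal sequence. ■

## 5. CONCLUDING OBSERVATIONS

1. The standard proofs of Theorem 3.2 first bound the number of separable dichotomies by a binomial sum, using either Schläfli's recursion or the lemma of Sauer (1972), and then estimate that sum. Section 3 omits both stages. Compared with Hayakawa, Lyons, and Oberhauser (2023), it omits general position, the decomposition by number of supporting points, the recursion, and the smoothing. The inequality is theirs, and the contribution here is its one-step proof.

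2. The larger saving is in the lower bound. For $d=1$, Füredi (1986) and Tikhomirov (2023) show that Wendel's exact formula remains nearly valid for discrete vectors with independent components. This is much more than capacity requires, and the products $u_I$ are not independent when $d\ge2$. Giving up $\lambda N/2$ dimensions removes any need for singularity estimates. We have not found Theorem 4.3 in the literature for $d\ge2$, although both lemmas have the antecedents noted in Section 4.

3. For fixed $d$, the bound (6) is exponentially small in $n$, and this is the right order. With probability $n2^{-n}$ the first two memories differ in exactly one component, and the corresponding neuron must then give opposite outputs on the same input. It follows that Füredi's estimate cannot extend to $d\ge2$ with an error exponentially small in $N$, as the conditional argument of Venkatesh and Baldi supposed. The capacity they predicted is nevertheless correct for every fixed degree.

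4. We do not prove the two conjectures of Venkatesh and Baldi on linear independence at the exact dimension, and Theorem 4.3 does not need them. For fixed degree, the first (their Conjecture 3.4) follows from a theorem of Luh (2026). Their conditional discussion also covers all $d=o(n)$, whereas the lower bound proved here requires $d^2\log n=o(n)$.
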